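# LIMITS OF SUFFICIENT CONDITIONS FOR THE EXISTENCE OF OPTIMAL SOLUTIONS TO MIXED-INTEGER PROGRAMS WITH ALGEBRAIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meyer and Qi showed that a feasible, bounded mixed-integer program in standard form has an optimal solution if its feasible set has finitely many extreme points. Two limits on conditions of this kind are proved. First, over a certain real number field, and with a fixed constraint matrix, it is undecidable whether the minimum of $y_1+ty_2$ is attained for every $t>0$. No sufficient condition that an algorithm can confirm covers all the cases in which it is attained. Second, over every fixed real number field other than $\mathbb Q$, testing the Meyer–Qi condition is $\Pi_2^p$-complete. Over the same fields, testing existence for one objective is $\Delta_2^p$-complete, and testing polyhedrality of the convex hull is coNP-complete.

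## 1. Introduction

One irrational coefficient can deprive a mixed-integer program (MIP) of an optimal solution. If $\alpha>0$ is irrational, then Meyer's example [1]

$$(P)\qquad \text{minimize } y\quad\text{subject to}\quad y=\alpha x_1-x_2,\ \ x_1\ge1,\ \ x_2,y\ge0,\ \ x_1,x_2\text{ integer}$$

has infimum $0$, although $y>0$ at every feasible point. The general problem is

$$(M)\qquad \text{minimize } cz\quad\text{subject to}\quad Az=A_1x+A_2y=b,\ \ z\ge0,\ \ z=(x,y)\in\Lambda,$$

where $\Lambda=\mathbb Z^{n_1}\times\mathbb R^{n_2}$ and $n=n_1+n_2$. Let $S$ be the feasible set. Let $E$ be its set of extreme points, that is, the points of $S$ that are not convex combinations of other points of $S$. Consider three properties:

- (POL) $\operatorname{conv}S$ is a polyhedron, possibly empty;
- (FIN) $E$ is finite;
- (OPT) (M) has an optimal solution.

Meyer [1] and Meyer and Wage [2] established POL when $A$ is rational, when $n_2=0$, and when $x$ is bounded on $S$. Meyer and Qi [3] showed that FIN is strictly weaker than POL, and that it still implies OPT whenever (M) is feasible and bounded. We call this implication the *Meyer–Qi theorem*.

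Later, Dey and Morán [4] studied closedness and polyhedrality for integer hulls of general convex sets. Del Pia and Sommerfeld [5] give recent attainment results for quadratic problems, and Ahmadi and Zhang [6] proved that attainment is hard to test in continuous polynomial optimization. For algebraic coefficients, Khachiyan and Porkolab [7] decide integer feasibility in polynomial time in fixed dimension. Hieronymi, Nguyen and Pak [8] proved undecidability for sentences of linear integer arithmetic with a non-quadratic irrational coefficient and four alternating quantifier blocks. These results do not determine the complexity of the three properties above.

The condition FIN ignores the objective, so one may hope to improve it by using the signs of the costs. If all costs are positive, an optimum exists whenever $S\ne\emptyset$, by compactness. If only one cost is positive and the rest are zero, there is just one problem to examine. In Section 2 we show that two positive costs already rule out an exact effective criterion. Over a suitable number field, it is undecidable whether $y_1+ty_2$ attains its minimum for all $t>0$.

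One may also hope to replace FIN by an equivalent condition that is easy to check. In Section 3 we prove lower bounds, and in Section 4 we match them. For every fixed real number field other than $\mathbb Q$, the outcome is as follows.

| | POL | OPT | FIN |
|---|---|---|---|
| $n_1$ arbitrary | coNP-complete | $\Delta_2^p$-complete | $\Pi_2^p$-complete |
| $n_1\ge2$ fixed | coNP-complete | polynomial time | coNP-complete |

Here $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ and $\Pi_2^p=\mathrm{coNP}^{\mathrm{NP}}$. Thus, unless the polynomial hierarchy collapses, the hypothesis of the Meyer–Qi theorem is harder to test than its conclusion. The upper bound for FIN comes from showing that one sufficiently large extreme point forces infinitely many. In Section 5 we state a remaining question.

## 2. An Example

**Theorem 1.** *Let $H$ be a recursively enumerable set of nonnegative integers. There are a real number field $K$, and a matrix $A$ and vectors $b^0,b^1$ over $K$, with the following property. For every integer $h\ge0$ and every $t>0$, the problem*

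$$(M_t)\qquad\text{minimize } y_1+ty_2\quad\text{subject to}\quad Az=b^0+hb^1,\ \ z\ge0,\ \ z\in\Lambda$$

*is feasible and bounded. Moreover:*

*(a) if $h\notin H$, then $(M_t)$ has an optimal solution for every $t>0$;*

*(b) if $h\in H$, then there are arbitrarily large $t$ for which $(M_t)$ has no optimal solution.*

We need two lemmas. The first reduces a Diophantine equation to linear inequalities and a list of coarse nonconvex conditions $p_j\varepsilon_j\le1$. It obtains multiplication from reciprocals, a classical device that is also used in [10].

**Lemma 1.** *There are $k\ge1$ and a finite system $\Phi$ of weak linear inequalities over $\mathbb Q(\sqrt2,\sqrt3)$, in $h$, an integer vector $v$, and $p,\varepsilon\in\mathbb R^k$, such that for every integer $h\ge0$:*

*(a) if $\Phi$ has a solution with $p_j\varepsilon_j\le1$ for all $j$, then $h\in H$;*

*(b) if $h\in H$, there are a vector $v$ and a nonempty open box $B\subseteq(0,1)^k$ such that $\Phi$ holds whenever $\varepsilon\in B$ and $p_j\varepsilon_j\ge1/4$ for all $j$.*

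**Proof.** A *block* consists of four integer variables, representing

$$w=1+8(v_1+v_2\sqrt2+v_3\sqrt3+v_4\sqrt6),$$

and two indices $i,j$ used by no other block. Let $w\mapsto w'$ be the automorphism that changes the signs of both $\sqrt2$ and $\sqrt3$. Let $w\mapsto\bar w$ be the one that fixes $\sqrt2$ and changes the sign of $\sqrt3$. For each block we impose

$$0\le w\le8p_i,\qquad 0\le w'\le\varepsilon_i,\qquad 0\le\bar w\le8p_j,\qquad 0\le\bar w'\le\varepsilon_j. \tag{2.1}$$

Suppose $p_i\varepsilon_i\le1$ and $p_j\varepsilon_j\le1$. Then $ww'$ and $\bar w\bar w'$ lie in $[0,8]$. The number $(ww'-1)/8\in\mathbb Z[\sqrt6]$ and its conjugate both have absolute value less than $1$, so they vanish. Hence

$$w>0,\qquad w'=1/w. \tag{2.2}$$

In the other direction, let $\eta=577+408\sqrt2$ and $\zeta=97+56\sqrt3$. These are units congruent to $1$ modulo $8$, and $\eta\eta'=\zeta\zeta'=1$. Call $w>1$ *admissible* if $w=\eta^r\zeta^{-s}$ for positive integers $r,s$. No positive power of $\eta$ lies in $\mathbb Q(\sqrt3)$, so $\log\eta/\log\zeta$ is irrational. The admissible numbers are therefore dense in $(1,\infty)$.

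An admissible $w$ has $w'=1/w$, $\bar w>1$ and $\bar w'=1/\bar w$. It satisfies (2.1) whenever

$$\frac1w<\varepsilon_i<\min\Big(1,\frac2w\Big),\qquad \frac1{\bar w}<\varepsilon_j<\min\Big(1,\frac2{\bar w}\Big),\qquad p_i\varepsilon_i,\ p_j\varepsilon_j\ge\frac14. \tag{2.3}$$

By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there is an integer polynomial equation with parameter $h$ that is solvable in nonnegative integers exactly when $h\in H$. Introduce variables for intermediate results, and use

$$2uv=(u+v)^2-u^2-v^2,\qquad u^2=(u+2)(u+3)-5u-6.$$

The equation becomes a system of linear constraints and relations $e=a(a+1)$, where $a\ge2$ and $e$ are integer variables. Replace each such relation by six new blocks $w_1,\dots,w_6$ and the inequalities

$$\begin{aligned}
&w_1\le a,&&w_2\ge a+1,&&w_3\ge e-\tfrac12,&&w_1'-w_2'\le w_3',\\
&w_4\ge a,&&w_5\le a+1,&&w_6\le e+\tfrac12,&&w_4'-w_5'\ge w_6'.
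\end{aligned} \tag{2.4}$$

The resulting system is $\Phi$.

From (2.2) and (2.4) we get $1/w_6\le1/a-1/(a+1)\le1/w_3$. Thus $e-\frac12\le a(a+1)\le e+\frac12$, and so $e=a(a+1)$. This proves (a).

If $e=a(a+1)$, choose admissible $w_3\in(e-\frac12,e)$ and $w_6\in(e,e+\frac12)$. Choose the other four admissible numbers sufficiently close to $a$ or $a+1$, on the prescribed sides. Then (2.4) holds, and (2.3) supplies the box in (b). □

The second lemma lets a single objective parameter steer all the $\varepsilon_j$ independently.

**Lemma 2.** *For every $k\ge1$ there are a solvable system $\Psi$ of weak linear inequalities in an integer vector $g$, and linear forms $f_1,f_2,\varepsilon_1,\dots,\varepsilon_k$ in $g$, all over a real number field, such that:*

*(a) every solution has $f_1,f_2>0$ and $0<\varepsilon_j\le1$, and only finitely many solutions have $f_1+f_2$ below any given bound;*

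*(b) for every nonempty open box $B\subseteq(0,1)^k$ and every $\Gamma>0$, there are $t>\Gamma$ and a solution $g^*$ with $\varepsilon(g^*)\in B$ such that every other solution $g$ satisfies*

$$(f_1+tf_2)(g)>(f_1+tf_2)(g^*)+\Gamma.$$

**Proof.** A Salem number is an algebraic integer $\lambda>1$ whose other conjugates are $1/\lambda$ and $e^{\pm i\theta_1},\dots,e^{\pm i\theta_l}$, with $l\ge1$ and the $\theta_j$ real. Such numbers exist with arbitrarily large degree. Indeed, they have finite accumulation points [11, Chapter III], while only finitely many have bounded size and degree. Fix one with $l\ge k$.

We recall the classical fact [11] that $\pi,\theta_1,\dots,\theta_l$ are linearly independent over $\mathbb Q$. Suppose $\prod_je^{im_j\theta_j}=1$ with integers $m_j$. An automorphism sending $e^{i\theta_j}$ to $\lambda$ sends $e^{-i\theta_j}$ to $1/\lambda$, so it keeps the other factors on the unit circle. Taking absolute values gives $m_j=0$.

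Let $g$ be the coefficient vector of an integer polynomial $G$ of degree at most $2l+1$. Thus $G(\lambda)$ ranges bijectively over $\mathbb Z[\lambda]$. Put

$$f_1=G(\lambda),\qquad f_2=G(1/\lambda),\qquad \xi_j=G(e^{i\theta_j}),\qquad \varepsilon_j=\operatorname{Re}\xi_j.$$

The system $\Psi$ is

$$f_1\ge1,\qquad f_2\ge0,\qquad 0\le\operatorname{Re}\xi_j\le1,\qquad |\operatorname{Im}\xi_j|\le1\qquad(j=1,\dots,l).$$

It is satisfied by $G=1$. At any solution, $f_2$ is a conjugate of $f_1$ and $2\varepsilon_j$ is a conjugate of $f_1+f_2$, so neither vanishes. A bound on $f_1+f_2$ bounds all conjugates of $G(\lambda)$. This proves (a).

The product $\nu=f_1f_2$ is a positive algebraic integer in $F=\mathbb Q(\lambda+1/\lambda)$. Its images under the other $l$ embeddings of $F$ are $|\xi_j|^2\in[0,2]$. If $\nu\ne1$, then the norm of $\nu-1$ is a nonzero integer, which forces $|\nu-1|\ge1$. Therefore

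$$\nu=1\quad\text{or}\quad\nu\ge2. \tag{2.5}$$

By Kronecker's theorem, there are arbitrarily large integers $s$ for which all the numbers $\cos s\theta_j$ are positive and the first $k$ of them form a point of $B$. Let $g^*$ represent $\lambda^s$, and put $t=\lambda^{2s}$. Then $g^*$ satisfies $\Psi$ and has $f_1+tf_2=2\lambda^s$.

Consider any other solution. If $\nu\ge2$, then $f_1+tf_2\ge2\sqrt{t\nu}\ge2\sqrt2\,\lambda^s$. If $\nu=1$, then

$$f_1+tf_2=\lambda^s(\rho+1/\rho),\qquad\text{where }\rho=f_1\lambda^{-s}\ne1.$$

Here $\rho+1/\rho-2$ is a positive algebraic integer of $F$. Its other images are $2\operatorname{Re}(\xi_je^{-is\theta_j})-2$, and they lie in $[-4,0]$ because $|\xi_j|=1$. Taking the norm gives $\rho+1/\rho-2\ge4^{-l}$.

In both cases of (2.5), the value exceeds that of $g^*$ by at least $4^{-l}\lambda^s$. Taking $s$ large proves (b). □

**Proof of Theorem 1.** Write $\Phi$ as $\phi_i(h,v,p,\varepsilon)\le0$. Take integer variables $g,p,q,v,\delta,r,r',u,u'$, and impose

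$$g\text{ satisfies }\Psi,\qquad p_j\ge1,\qquad |\sqrt2p_j-q_j|\le\varepsilon_j(g)\quad(j=1,\dots,k), \tag{2.6}$$

$$0\le\delta\le1,\qquad 0\le\sqrt2r-r'\le\delta,\qquad \phi_i(h,v,p,\varepsilon(g))\le r\ \text{ for all }i, \tag{2.7}$$

$$u\ge1-\delta,\qquad \sqrt2u-u'\ge0, \tag{2.8}$$

$$y_1=f_1(g)+\sum_jp_j+\delta+(\sqrt2u-u'),\qquad y_2=f_2(g).$$

For the use of an irrational coefficient in place of an upper bound in (2.7), compare [13]. The constraints (2.8) switch between (P) and the example of [3, Section 2], much as in [12, Example 1.2]. Splitting free variables and adding slacks gives the form $(M_t)$, with $h$ only on the right-hand side.

Every solution of (2.6) has $p_j\varepsilon_j\ge1/4$, since

$$1\le|2p_j^2-q_j^2|\le\varepsilon_j(2\sqrt2p_j+1)\le4p_j\varepsilon_j.$$

For fixed $g$, the least possible $p_j$ has $p_j\varepsilon_j\le1$, by Dirichlet's theorem. Let $\mu(t)$ be the minimum of $f_1+tf_2+\sum_jp_j$ subject to (2.6) alone. It exists by Lemma 2(a).

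If $\delta=1$, then $r$ can be arbitrarily large, and we may take $u=u'=0$. So the problem is feasible, and the least value with $\delta=1$ is exactly $\mu(t)+1$.

If $\delta=0$, then $r=0$, so $\Phi$ must hold. Also $\sqrt2u-u'$ is positive and can be made arbitrarily small, so no point with $\delta=0$ is optimal. Consequently,

$$(M_t)\text{ has no optimal solution}\iff\text{some feasible point with }\delta=0\text{ has value}<\mu(t)+1. \tag{2.9}$$

Suppose such a point exists. Each of its $p_j$ is the least possible for its $g$, since lowering an integer $p_j$ would give a solution of (2.6) of value less than $\mu(t)$. Hence $p_j\varepsilon_j\le1$ for all $j$, and $h\in H$ by Lemma 1(a). This proves (a).

Now let $h\in H$. Take $v$ and $B$ from Lemma 1(b), and shrink $B$ so that its coordinates exceed some $\varepsilon_0>0$. Apply Lemma 2(b) with any $\Gamma\ge k/\varepsilon_0$. The least $p_j$ for $g^*$ have sum at most $\Gamma$, so together with $g^*$ they attain $\mu(t)$. By Lemma 1(b), this solution of (2.6) satisfies $\Phi$ together with $v$. Take $\delta=r=r'=0$, and choose $u,u'$ in (2.8) with $\sqrt2u-u'<1$. By (2.9), $(M_t)$ has no optimal solution. Since $t>\Gamma$, this proves (b). □

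**Corollary.** *There are a real number field $K$ and a matrix $A$ over $K$ for which the following set is not recursively enumerable: the set of $b$ over $K$ such that $y_1+ty_2$ attains its minimum on $S$ for all $t>0$. Every recursively enumerable sufficient condition for this property misses infinitely many such $b$.*

**Proof.** Take $H$ nonrecursive in Theorem 1. If either assertion failed, the complement of $H$ would be recursively enumerable. □

The Meyer–Qi condition itself is decidable. We determine its complexity in the next two sections.

## 3. A Lower Bound

We begin with two lemmas that hold for arbitrary real data. By a *face* of $S$ we mean the intersection of $S$ with a face of $\operatorname{conv}S$. The extreme points of a face belong to $E$.

**Lemma 3.** *If $V\subseteq S\subseteq\operatorname{conv}V+\mathbb R^n_+$, then $E\subseteq V$.*

**Proof.** Let $z\in E$. Then $z\ge v$ for some convex combination $v=\sum\lambda_iv^i$ with $v^i\in V$ and $\lambda_i>0$. Each $v^i$ vanishes wherever $z$ does. By Dirichlet's theorem, there are positive integers $q,p_i$ with all $|p_i-q\lambda_i|$ as small as we please. For such a choice,

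$$z'=z+\sum p_i(z-v^i)=z+q(z-v)+\sum(p_i-q\lambda_i)(z-v^i)$$

is nonnegative, so $z'\in S$. But $z=(z'+\sum p_iv^i)/(1+\sum p_i)$. Since $z$ is extreme, every $v^i$ equals $z$. □

For $I\subseteq N=\{1,\dots,n\}$, put

$$G_I=\{g\in\Lambda: Ag=0,\ \operatorname{supp}g\subseteq I\},\qquad L_I=\operatorname{span}_{\mathbb R}G_I,\qquad C_I=L_I\cap\mathbb R^n_+.$$

If some $z\in S$ has support contained in $I$, put $P_I=(z+L_I)\cap\mathbb R^n_+$. This polyhedron does not depend on $z$, and $P_I\cap\Lambda$ consists of all the points of $S$ supported in $I$. Call $I$ *realized* if it is exactly the support of a point of $S$.

The next lemma adapts the rational-recession-cone criteria of [1] and [4].

**Lemma 4.** *POL holds if and only if, for every realized $I$, every extreme ray of $C_I$ contains a nonzero point of $\Lambda$.*

**Proof.** Suppose the condition holds, and choose generators of each such $C_I$ in $\Lambda$. Subtracting nonnegative integer multiples of them moves every point of $P_I\cap\Lambda$ into a fixed bounded part of that set. We may take this part to be a finite union of polytopes. Adding a generator to any point of $S$ gives a point of $S$. Hence $\operatorname{conv}S$ is a polytope plus $\sum_IC_I$, where $I$ runs over the realized sets.

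Conversely, assume POL. Let $z\in S$ have support $I$, and let $r$ generate an extreme ray of $C_I$. By Dirichlet's theorem, there are $g\in G_I$ arbitrarily near arbitrarily large multiples of $r$. Then $z+g\in S$, so $r$ is a recession direction of $\operatorname{conv}S$. It is therefore a positive combination of directions of unbounded edges. Each edge contains two points of $S$, so these directions can be taken in $G_N\cap\mathbb R_+^n$. Those that occur in $r$ are supported in $I$ and thus lie in $C_I$. By extremality they are proportional to $r$. □

**Theorem 2.** *Fix a positive irrational $\alpha$. Consider instances whose data are rational, except for one entry of $A$ equal to $\alpha$. Then:*

*(a) FIN is $\Pi_2^p$-hard, even when $n_2=1$;*

*(b) OPT is $\Delta_2^p$-hard, even when $n_2=1$;*

*(c) FIN and POL are coNP-hard, even when $n_1=2$.*

**Proof.** In (a) and (b) we use the constraint

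$$\alpha p-q-y+\tau/2=0,\qquad p,q,y\ge0,\qquad p,q\text{ integer}. \tag{3.1}$$

If $\tau\in\{0,2\}$, it allows $y=0$. If $\tau=1$, the infimum of $y$ is $0$ and is not attained.

(a) Deciding whether $\forall u\,\exists v\,\varphi(u,v)$ holds, for a 3-CNF formula $\varphi$, is $\Pi_2^p$-complete [14]. For each clause let $\ell(u,v)$ be the sum of its literals, where the negation of a variable $\xi$ is written $1-\xi$. Let $T$ be the set of nonnegative integer vectors $w=(u,v,\tau)$ satisfying

$$u_i\le1,\qquad \tau\le2,\qquad 2\le2v_j+\tau\le4,\qquad \ell(u,v)\ge2\tau-3\ \text{ for every clause}.$$

The slacks are integer variables and are affine in $w$, so we omit them from the notation. For each binary $u$, the points of $T$ are as follows:

- if $\tau=2$, then $v$ is any binary vector that makes $\varphi(u,v)$ true;
- if $\tau=1$, then $v=\mathbf 1$;
- if $\tau=0$, then $v$ is any vector with entries in $\{1,2\}$.

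Let $S$ be defined by $w\in T$ and (3.1).

Suppose some $u$ admits no satisfying $v$. The points of $S$ with this $u$ form a face on which $\tau\le1$. Those among them with $\tau=1$ form a smaller face, on which $y$ does not attain its infimum. By the Meyer–Qi theorem, this face has infinitely many extreme points.

Suppose instead that every $u$ admits a satisfying $v$. Then $(u,\mathbf1,1)$ is the midpoint of $(u,v,2)$ and $(u,2\cdot\mathbf1-v,0)$. So every point of $T$ is a convex combination of points of $T$ with $\tau$ even. Let $V$ be the finite set of points of $S$ with $\tau$ even and $p=0$.

Every $(w,p,q,y)\in S$ has $q+y\ge\tau/2$. Hence, for some $\theta\in[0,1]$,

$$(w,p,q,y)\ge\big(w,\,0,\,\theta\tau/2,\,(1-\theta)\tau/2\big).$$

For fixed $\theta$, the right side is affine in $w$ and lies in $\operatorname{conv}V$ when $\tau$ is even. It therefore lies in $\operatorname{conv}V$ for all $w\in T$. Lemma 3 gives $E\subseteq V$.

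(b) By Krentel [15], it is $\Delta_2^p$-complete to decide whether a Boolean formula $\varphi(u_1,\dots,u_k)$ is satisfiable and has $u_k=1$ in its lexicographically largest satisfying assignment. Express $\varphi$ by linear constraints, with auxiliary binary variables and integer slacks. Add (3.1) with $\tau=1-u_k$, and minimize $y-\sum_i2^{k-i}u_i$. An optimal solution exists exactly when the largest assignment exists and has $\tau=0$.

(c) It is NP-complete to decide whether a digraph has a simple directed cycle through two given arcs $e,f$. This is the two disjoint paths problem of [16], with two arcs added. Let $S$ consist of a nonnegative real circulation $y$ and variables $x_1,x_2,y_0\ge0$ such that

$$x_1=y_e-1,\qquad x_2+y_0=\alpha y_f,\qquad x_1,x_2\text{ integer}.$$

If there is such a cycle, the face on which all other arcs carry no flow is a copy of (P). Then FIN fails, and so does POL.

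The cone $\{r\ge0:Ar=0\}$ is generated by vectors whose flow lies on one simple cycle and which have $x_2=0$ or $y_0=0$. If no cycle contains both $e$ and $f$, each generator has at most one nonzero $x$-coordinate, so it can be scaled into $\Lambda$. Each $C_I$ is then generated by those generators that are supported in $I$. By Lemma 4, POL holds, and so does FIN. □

## 4. An Upper Bound

Fix a real number field $K$ and a $\mathbb Q$-basis of $K$ containing $1$. All data now lie in $K$. The *size* of an object over $K$ is the bit length of its rational coordinates. We call it *small* if its size is polynomial in that of the data.

Write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_*$ for the largest absolute value of a rational coordinate. Thus $\|a\|=O(\|a\|_*)$. The letter $\kappa$ denotes a bound of the form $2^{\mathrm{poly}(L)}$, which may change from line to line. Here $L\ge n$ is the size of $A$, together with that of $c$ in Lemma 6(b).

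The usual size bounds for linear equations and polyhedra hold over $K$. They follow from Cramer's rule and Liouville's inequality, which says that a nonzero element of size $s$ has absolute value at least $2^{-O(s)}$.

We first record some linear algebra. Consider the rational vectors $x$, supported in $I$, for which $b-A_1x$ lies in the span of the columns of $A_2$ indexed by $I$. Expanding in the basis of $K$ describes them by rational linear equations. The matrix of these equations depends only on $A$ and $I$, and their right-hand side is linear in the coordinates of $b$. The homogeneous equations describe the $x$-projection of $L_I$. It follows that $L_I$ and $C_I$ have generators of size $\mathrm{poly}(L)$. It also follows that $P_I$ has a small description, and that its vertices have norm at most $\kappa\|b\|_*$.

Let $D\subseteq L_I$ be a cone with finitely many generators, each of size $\mathrm{poly}(L)$. Let $X(D)$ be the smallest rational subspace containing their $x$-parts. It is spanned by the rational coordinate vectors of these $x$-parts. Put

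$$W(D)=\{(x,y)\in L_I: x\in X(D)\}.$$

Choose $g^1,\dots,g^s\in G_I$ of size $\mathrm{poly}(L)$ whose $x$-parts form a basis of $X(D)$. Every $w\in W(D)$ has a unique expression

$$w=\sum_i\lambda_i(w)g^i+(0,y), \tag{4.1}$$

and $w\in G_I$ whenever the vector $\lambda(w)$ is integral.

The next two lemmas are tools. The use of a quantitative Kronecker theorem to bound solutions follows [7].

**Lemma 5.** *Let $z\in S$ have support $I$, and let $D\subseteq C_I$ be a cone as above.*

*(a) For $w\in W(D)$ and $0<\epsilon<1$, there are $r\in D$ and $g\in G_I$ with $\|w+r-g\|<\epsilon$ and $\|r\|\le2^{\mathrm{poly}(L,\log(1/\epsilon))}$.*

*(b) If $z$ minimizes a real linear function on $S$, and this function is nonpositive on $D$, then the function vanishes on $W(D)$.*

*(c) If $z\in v+D$, then $z+W(D)$ contains a point $z'\in K^n$ with $\|z'\|_*\le\kappa(1+\|b\|_*+\|v\|)$. This point is small if $\log(1+\|v\|)$ is polynomially bounded.*

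**Proof.** (a) The case $s=0$ is trivial. Otherwise choose at most $n$ generators $r^j$ of $D$ that span its linear hull. Put $\epsilon'=\epsilon/(1+\sum\|g^i\|)$. For $T>0$, consider the convex body

$$Z=\lambda(w)+\sum_j[0,T]\,\lambda(r^j)+[-\epsilon',\epsilon']^s.$$

If $Z$ contains an integer point $\lambda(w+r)+\xi$, take $g=w+r+\sum\xi_ig^i$.

If it does not, the flatness theorem [17] gives a nonzero integer vector $a$ along which $Z$ has width at most $\omega=O(n^2)$. That is,

$$T\sum_j|a\lambda(r^j)|+2\epsilon'\|a\|_1\le\omega.$$

In particular $\|a\|\le\omega/\epsilon'$. By the minimality of $X(D)$, some $a\lambda(r^j)$ is nonzero. Liouville's inequality now gives $T\le2^{\mathrm{poly}(L,\log(1/\epsilon))}$. Choosing $T$ just above this bound proves (a).

(b) Otherwise the function is negative at some $w\in W(D)$. Scale $w$ so that $z+w$ is positive on $I$. For sufficiently small $\epsilon$, part (a) gives a better feasible point $z+g$.

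(c) Let $x'$ be the $x$-part of $z-\sum\lfloor\lambda_i(z-v)\rfloor g^i$. It is integral, and $\|x'\|\le\|v\|+\kappa$. The system $A_2y'=b-A_1x'$ has a solution supported in $I$. Take a basic one, of any sign, and put $z'=(x',y')$. □

**Lemma 6.** *(a) Every realized set is the support of a small point of $S$.*

*(b) If (M) has an optimal solution, it has a small one.*

*(c) Feasibility of weak and strict linear inequalities over $K$ in $\Lambda\cap\mathbb R^n_+$ is in NP. For fixed $n_1$ it can be decided in polynomial time.*

**Proof.** (a) Let $z\in S$ have support $I$. Then $z\in v+C_I$ for a convex combination $v$ of the vertices of $P_I$. By Lemma 5(c), the affine space $z+W(C_I)$ has a small description. Since it contains $z$, it contains a small point $p\ge0$ with support $I$.

Apply Lemma 5(a) to $w=p-z$, with $\epsilon=2^{-\mathrm{poly}}$ below every positive coordinate of $p$. Then $z+g$ lies in $S$, has support $I$, and has norm at most $2^{\mathrm{poly}}$. Keep its $x$-part, and replace its $y$-part by a small nonnegative solution with the same support.

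(b) Let $z$ be optimal, with support $I$, and let $z^0\in S$ be small. The polyhedron $\{u\in P_I: cu\le cz^0\}$ contains $z$ and has small vertices. Its recession cone is $D=\{r\in C_I:cr\le0\}$. By Lemma 5(b) and (c), the optimal value $cz=cz'$ is small. Add the equation that fixes this value, and apply (a).

(c) A strict inequality asks for a positive slack. So by (a) a solvable system has a small solution, which proves membership in NP. We may therefore restrict $z$ to a box of side $2^{\mathrm{poly}}$ and replace the strict inequalities by weak ones with margin $2^{-\mathrm{poly}}$.

For each integer $x$ in the box, the least possible maximum violation of the inequalities is the value of a small linear program. Hence it is either $0$ or at least some $\delta=2^{-\mathrm{poly}}$. Round the coefficients to rationals so that each constraint changes by at most $\delta/3$ on the box, and allow a violation of $\delta/3$. The rational system is feasible exactly when the original one is. For fixed $n_1$, Lenstra's algorithm [18] decides this in polynomial time. □

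We now come to the main step. The bound below is linear in $\|b\|_*$, which keeps the inductions in its proof from producing doubly exponential growth.

**Theorem 3.** *If $A$ and $b$ lie over $K$ and $E$ is finite, then every $z\in E$ satisfies*

$$\|z\|\le2^{\mathrm{poly}(L)}(1+\|b\|_*),$$

*where $L$ is the size of $A$ and the polynomial depends only on $K$.*

**Proof.** Assume $S\ne\emptyset$. By the Meyer–Qi theorem, every $c\ge0$ attains its minimum on $S$. It does so at an extreme point, for instance at the optimal point that lexicographically minimizes $(\sum_jz_j,z_1,\dots,z_n)$. By separation,

$$S\subseteq\operatorname{conv}E+\mathbb R^n_+. \tag{4.2}$$

For $J\subseteq N$, let $Q_J$ be the projection of the right side of (4.2) to $\mathbb R^J$. If $w$ is a vertex of the polyhedron $Q_J$, then $F_w=\{z\in S:z_J=w\}$ is a nonempty face of $S$, so it has finitely many extreme points. It is the feasible set obtained by deleting the columns in $J$ and replacing $b$ by $b-A_Jw$. We take the bounds $\kappa$ to be uniform over all column submatrices of $A$.

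*Step 1. Every vertex $w$ of $Q_J$ lies over $K$ and satisfies*

$$\|w\|_*\le\kappa(1+\|b\|_*+\|w\|). \tag{4.3}$$

Take $z\in F_w$, with support $I$, and put $D=\{r\in C_I:r_J=0\}$. Every linear function of $z_J$ that is minimized over $Q_J$ at $w$ vanishes on $W(D)$, by Lemma 5(b). Since $w$ is a vertex, these functions span the dual of $\mathbb R^J$. So all vectors in $W(D)$ vanish on $J$.

The polyhedron $\{u\in P_I:u_J=w\}$ contains $z$ and has recession cone $D$. Its vertices have norm at most $\kappa(\|b\|_*+\|w\|)$. Lemma 5(c) now gives a point $z'$ with $z'_J=w$, and (4.3) follows.

*Step 2. $S$ contains a point of norm at most $\kappa(1+\|b\|_*)$.*

Suppose first that $C_N$ contains a strictly positive vector. Then $W(C_N)=L_N$, and some $r\in C_N$ has $r\ge\mathbf1$ and $\|r\|\le\kappa$. Let $z\in S$, let $u$ be a vertex of $P_N$, and put $\sigma=\sum\|g^i\|$. Round down the coefficients of $u+\sigma r-z$ in (4.1). This gives a point of $z+G_N$ within distance $\sigma$ of $u+\sigma r$. That point is nonnegative and has the required norm.

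Otherwise some coordinate $j$ vanishes on all of $C_N$, and so $z_j\le\kappa\|b\|_*$ on $P_N\supseteq S$. Let $w$ be the vertex of $Q_{\{j\}}$, and pass to $F_w$. This removes one variable. By (4.3), it multiplies $1+\|b\|_*$ by at most $\kappa$. After at most $n$ such steps, either the first case applies or no variable remains. The total factor $\kappa^{n+1}$ is again $2^{\mathrm{poly}(L)}$.

*Step 3.* Write $S_R=\{z\in S:\|z\|\le R\}$, and put $R_k=\kappa^{k+1}(1+\|b\|_*)$ for a sufficiently large $\kappa$. We show by induction on $k=|J|$ that every vertex of $Q_J$ is the projection of a point of $S_{R_k}$. The case $k=0$ is Step 2.

Let $w$ be a vertex of $Q_J$, and let $j\in J$. By induction, some $v\in\operatorname{conv}S_{R_{k-1}}$ satisfies $v_i\le w_i$ for all $i\in J\setminus\{j\}$. If $v_j<w_j$, then $w$ is the midpoint of the distinct points $v_J$ and $2w-v_J$ of $Q_J$, which is impossible. Hence $\|w\|\le R_{k-1}$. Now (4.3) bounds $\|w\|_*$, and Step 2 applied to $F_w$ gives a point of $F_w\cap S_{R_k}$.

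For $J=N$ we obtain $S\subseteq\operatorname{conv}S_{R_n}+\mathbb R^n_+$. By Lemma 3, $E\subseteq S_{R_n}$. □

**Theorem 4.** *Let $K\ne\mathbb Q$ be a fixed real number field. For data over $K$, POL is coNP-complete, OPT is $\Delta_2^p$-complete, and FIN is $\Pi_2^p$-complete. For each fixed $n_1\ge2$, OPT is decidable in polynomial time, while POL and FIN are coNP-complete.*

**Proof.** Hardness follows from Theorem 2, after adding integer variables fixed at zero if necessary. For membership we use the feasibility test of Lemma 6(c) as an oracle.

*POL.* By Lemmas 4 and 6(a), failure is certified by a small point of $S$, with support $I$, together with a small generator of an extreme ray of $C_I$ whose $x$-part is not a multiple of a rational vector. Linear algebra checks this certificate in polynomial time.

*OPT.* Let $R$ be an integer bound for the small solutions in Lemma 6(b). If $S_R$ is empty, there is no optimal solution. Otherwise $\gamma=\min\{cz:z\in S_R\}$ is small, and OPT holds exactly when no point of $S$ has $cz<\gamma$.

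If there is such a point, there is a small one by Lemma 6(a). That point has $cz\le\gamma-\delta$, for a bound $\delta=2^{-\mathrm{poly}}$ known in advance. Binary search with the oracle finds a rational $\gamma'\in[\gamma-\delta,\gamma)$. One more call decides whether $S$ has a point with $cz\le\gamma'$.

*FIN.* Let $R$ be the bound of Theorem 3, rounded up, and put $Q=\operatorname{conv}S_R+\mathbb R^n_+$. If $E$ is finite, then $S\subseteq Q$ by Theorem 3 and (4.2). Conversely, if $S\subseteq Q$, then $E\subseteq S_R$ by Lemma 3. In that case $E$ is finite, because $S_R$ is a finite union of polytopes.

The vertices of $Q$ are small, so $Q$ is defined by small inequalities $az\ge\gamma$ with $a\ge0$. (If $Q$ is empty, use $0\ge1$.) Thus $E$ is infinite exactly when there are small $a\ge0$ and $\gamma$ such that

$$S\cap\{z:az<\gamma\}\ne\emptyset\qquad\text{and}\qquad S_R\cap\{z:az<\gamma\}=\emptyset.$$

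A guess of $(a,\gamma)$ is verified by two oracle calls. So the complement of FIN lies in $\mathrm{NP}^{\mathrm{NP}}$, and it lies in NP when $n_1$ is fixed. □

## 5. An Open Question

Theorem 4 shows that the two positive costs in Theorem 1 cannot be reduced to one. In fact, each single problem $(M_t)$ with $t\in K$ can be tested for an optimal solution in polynomial time.

The field in Theorem 1, however, has large degree, since Lemma 2 spends one pair of conjugates of a Salem number on each $\varepsilon_j$. What is the least degree of a real number field over which attainment for all $t>0$ is undecidable? In particular, does a cubic field suffice? We have not settled this.
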